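# The optimal constant in the convergence of the Gaussian-smoothed optimal transport distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cheng and Reeves proved that the Gaussian-smoothed optimal transport (GOT) cost of order $p$ between a distribution on $\mathbb R^d$ and its empirical measure is $O(n^{-1/2})$ when a moment of order greater than $d+2p$ is finite. Their constant is exponential in $d$, so it decides how many samples are needed. We determine the best possible constant up to a factor polynomial in $d$, for every $p>0$ and every signal-to-noise ratio. Its exponential growth rate is given by a scalar variational formula, with phase transitions at $p=1$ and $p=3/2$. For $d>2p$ our non-asymptotic upper bound needs only a moment greater than $d$, has the optimal dependence on the smoothing parameter, and allows dependent samples. We also find the optimal constant for each slower rate $n^{-\lambda}$. The proof transports the empirical measure along a resampling Markov chain, whose number of slow modes is controlled by the capacity of the Gaussian channel.

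## 1 Introduction

For $p>0$, the optimal transport cost and its Gaussian-smoothed version are
$$
\mathcal T_p(P,Q)=\inf_{\pi\in\Pi(P,Q)}\int\|x-y\|^p\,d\pi(x,y),\qquad 
\mathcal T_p^{(\sigma)}(P,Q)=\mathcal T_p(P*\mathcal N_\sigma,Q*\mathcal N_\sigma).
$$
Here $\Pi(P,Q)$ is the set of couplings and $\mathcal N_\sigma=\mathcal N(0,\sigma^2I_d)$. Let $P_n$ be the empirical measure of iid samples $S_1,\dots,S_n$ from $P$. Let $\mathcal P_s(m)$ be the set of distributions on $\mathbb R^d$ with $\int\|x\|^sdP\le m^s$.

Without smoothing, the worst-case error in high dimension has order $n^{-p/d}$ (Fournier and Guillin, 2015). Smoothing restores the rate $n^{-1/2}$. Theorem 1 of Zhang, Cheng and Reeves (2021) states that, for $s>d+2p$ and $P\in\mathcal P_s(m)$,
$$
\mathbb E\,\mathcal T_p^{(\sigma)}(P,P_n)\le C_{d,p,s}\frac{\sigma^p}{\sqrt n}\Big(1+\frac m\sigma\Big)^{d/2+p}.\tag{1}
$$
The effect of the dimension has thus moved from the rate into the constant. This paper determines how large that constant has to be.

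Section 2 collects the tools we use. Section 3 gives the upper bound for bounded support, and Section 4 derives the convergence results. Section 5 evaluates the exponents. Proofs are in the appendices.

### 1.1 Overview of Main Results

We treat all rates $n^{-\lambda}$ with $\lambda\in(0,1/2]$ together. The case corresponding to (1) is $\lambda=1/2$. Put
$$
\gamma=\frac{m^2}{d\sigma^2},\qquad \bar p=\max(p,1),\qquad b=\min(\bar p,1+\lambda),\qquad \alpha=\frac b{b-\lambda}.
$$
Then $\gamma$ is the signal-to-noise ratio, and $1\le b\le\alpha\le2$. Define
$$
\Lambda(u)=\max_{0\le c<1}\Big\{cu+\tfrac12\log(1-c^2)\Big\},\qquad \kappa(\gamma)=\max_{\rho>0}\Theta(\rho,\gamma),
$$
where
$$
\Theta(\rho,\gamma)=\log\rho-\frac{\rho^2+\gamma-1}2+(b-\lambda)\Lambda(\alpha\rho\sqrt\gamma)-(b-1)\Lambda(\rho\sqrt\gamma).
$$

**Theorem 1.** *Let $p>0$, $\lambda\in(0,1/2]$ and $d>p/\lambda$. Suppose that $\delta:=(1-\lambda)s-\lambda d>0$. For all $m,\sigma>0$, $n\ge1$ and $P\in\mathcal P_s(m)$,*
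$$
\mathbb E\,\mathcal T_p^{(\sigma)}(P,P_n)\le C_{p,\lambda}\Big(1+\frac1\delta\Big)d^{\,2+3p/2}\,\frac{\sigma^p}{n^\lambda}\,e^{d\kappa(\gamma)}.
$$

**Theorem 2.** *Fix $p,\gamma>0$ and $\lambda\in(0,1/2]$. Let $P$ be uniform on the sphere of radius $m=\sigma\sqrt{d\gamma}$. There is a constant $C=C(p,\lambda,\gamma)$ such that, for every sufficiently large $d$, some $n$ satisfies*
$$
\mathbb E\,\mathcal T_p^{(\sigma)}(P,P_n)\ge d^{-C}\,\frac{\sigma^p}{n^\lambda}\,e^{d\kappa(\gamma)}.
$$

Together, these theorems identify the optimal constant
$$
K^*:=\sup_{n\ge1}\ \sup_{P\in\mathcal P_s(m)}\ \frac{n^\lambda}{\sigma^p}\,\mathbb E\,\mathcal T_p^{(\sigma)}(P,P_n).
$$
If $d\to\infty$ with $\gamma$ fixed and $\delta$ bounded away from zero, then
$$
\boxed{\ \log K^*=d\,\kappa(\gamma)+O(\log d).\ }\tag{2}
$$
The setting of (1) is included, since there $\delta>p$.

For $\lambda=1/2$ we have $(1+\gamma)^{d/4}\le e^{d\kappa(\gamma)}\le(1+2\gamma)^{d/4}$. Theorem 1 therefore improves (1) in three ways.

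- The constant has the exact exponential growth in $d$. This growth is strictly slower than that given by the proof of (1), for every $p$ and $\gamma$ (Section 5).
- The moment threshold drops from $d+2p$ to $d$.
- The power of $m/\sigma$ drops from $d/2+p$ to $d/2$.

The last two values are also optimal (Theorem 8). The few dimensions $d\le p/\lambda$ are covered by Remark 1.

### 1.2 Comparison with Previous Work

Goldfeld et al. (2020) proved bounds of the form $e^{O(d)}n^{-1/2}$ for sub-Gaussian distributions. Nietert et al. (2021) studied general $p$ and observed that the constants cannot be polynomial in $d$. Block et al. (2022) studied the rate in $n$ for sub-Gaussian distributions and $p=2$.

Under moment conditions, the closest results after (1) are those of Cosso et al. (2025) and Yang and Zhang (2026). Both need $s>d+2p$ for the rate $n^{-1/2}$. Below that threshold they reach exponents up to $(s-p)/(s+d)$, whereas Theorem 1 allows $p/d<\lambda<s/(s+d)$ with $\lambda\le1/2$. To our knowledge, the exponential growth rate of $K^*$ was not known for any $p$.

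In information theory, the approximation of $P*\mathcal N_\sigma$ by $P_n*\mathcal N_\sigma$ is called soft covering. Han and Verdú (1993) related it to channel capacity. Exponents in total variation were obtained by Hayashi (2006), Yagli and Cuff (2019), and Cheng and Gao (2024). Our use of interpolation in (9) follows the last of these. For $p\le1$, the functional $I(P)$ below is the Rényi information that governs those exponents. For $p\ge1+\lambda$, it is the one that governs relative entropy (Parizi et al., 2017).

Those results do not give (2). For $p>1$, a bound through total variation loses an exponential factor, and the transport-entropy constant of $P*\mathcal N_\sigma$ can itself be exponentially large. Our new steps are a transport construction that avoids both losses, a bound on the number of slow modes (Lemma 6), and the extremal inequality of Lemma 5 for $b>1$.

Several tools are borrowed. The Markov chain is the proximal sampler of Lee, Shen and Tian (2021). Lemma 6 combines a spectral embedding, as in Lee, Oveis Gharan and Trevisan (2014), with the change of measure used in channel coding converses (Polyanskiy et al., 2010). The decomposition into scales and shells is in the spirit of Fournier and Guillin (2015). The lower bounds on the sphere use the cone geometry of Shannon (1959).

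## 2 Preliminaries

Write $\mathcal N=\mathcal N_1$, let $\phi$ be its density, and let $Z\sim\mathcal N$. We abbreviate $\int f\,dP$ to $Pf$. Unless stated otherwise, $C$ depends only on $(p,\lambda)$ and may change between occurrences. By scaling, all proofs take $\sigma=1$.

**Transport inequalities.** We use $\mathcal T_p$ for finite measures of equal mass. It is homogeneous, is subadditive under sums and mixtures, and does not increase under convolution. Both $\mathcal T_p^{1/\bar p}$ and, for random measures, $(\mathbb E\mathcal T_p)^{1/\bar p}$ satisfy the triangle inequality. Leaving the common mass in place gives
$$
\mathcal T_p(\nu,\nu')\le2^{\bar p-1}\int\|x\|^p\,d|\nu-\nu'|.\tag{3}
$$

Let $p>1$, let $p'$ be its conjugate exponent, and let $g$ be a bounded probability density with respect to $\mathcal N$. Proposition 2.1 of Goldfeld et al. (2024), due to Dolbeault, Nazaret and Savaré, gives
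$$
\mathcal T_p(g\mathcal N,\mathcal N)^{1/p}\le p\sup\Big\{\int f(g-1)\,d\mathcal N:\ f\in C_c^\infty,\ \|\nabla f\|_{L^{p'}(\mathcal N)}\le1\Big\}.
$$
The Gaussian Poincaré inequality $\|f-\mathcal Nf\|_{p'}\le C_p\|\nabla f\|_{p'}$ holds with a constant independent of $d$ (Pisier, 1986). Hölder's inequality then yields
$$
\mathcal T_p(g\mathcal N,\mathcal N)\le C_p\int|g-1|^p\,d\mathcal N.\tag{4}
$$

**Mehler kernel.** For $0<c<1$, the density of $\mathcal N(ca,(1-c^2)I_d)$ with respect to $\mathcal N$ is
$$
H_c(a,z)=(1-c^2)^{-d/2}\exp\Big(\frac{2c\langle a,z\rangle-c^2(\|a\|^2+\|z\|^2)}{2(1-c^2)}\Big).
$$
The operators $U_c$ with these kernels are self-adjoint Markov operators on $L^2(\mathcal N)$, and $U_cU_{c'}=U_{cc'}$.

**The exponent.** For $u>0$, the maximizer in the definition of $\Lambda(u)$ is
$$
c(u)=\sqrt{1+\frac1{4u^2}}-\frac1{2u},\qquad\text{equivalently}\qquad \frac{c(u)}{1-c(u)^2}=u.
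$$
It is increasing in $u$, and $\Lambda'(u)=c(u)$. Put $\eta(u)=b\,c(\alpha u)-(b-1)c(u)$, so that $\eta(u)\ge c(\alpha u)$. Since $\Theta\to-\infty$ as $\rho\to0$ or $\rho\to\infty$, the maximum defining $\kappa$ is attained. Every maximizer satisfies
$$
\rho^2=1+u\,\eta(u),\qquad u=\rho\sqrt\gamma.\tag{5}
$$

**Lemma 3.** *For $\gamma>0$ and $t\ge1$,*
$$
\frac\lambda2\log(1+\gamma)\le\kappa(\gamma)\le\frac\lambda2\log\Big(1+\frac\gamma{1-\lambda}\Big),\qquad 
\kappa(t\gamma)\le\kappa(\gamma)+\frac\lambda2\log t.
$$
*For fixed $\gamma$ and $\lambda$, the exponent $\kappa$ is strictly decreasing in $b\in[1,1+\lambda]$.*

## 3 Upper Bounds on GOT

In this section $P$ is supported in the ball $\{\|x\|^2\le d\gamma\}$. Let $X\sim P$ be independent of $Z$, and put $Y=X+Z$. We write $\mu$ for both the law of $Y$ and its density.

Define $A:L^2(P)\to L^2(\mu)$ and its adjoint by
$$
Af(y)=\mathbb E[f(X)\mid Y=y],\qquad A^*F(x)=\mathbb EF(x+Z).
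$$
The kernel of $A$ is $L(x,y)=\phi(y-x)/\mu(y)$. Both operators preserve positivity and constants, and they contract all $L^r$ norms with $r\ge1$. The Markov operator $A^*A$ adds Gaussian noise and then resamples from the posterior.

### 3.1 The Cost of One Resampling Step

Conditionally on $X$, a resampling step is a transport problem with a Gaussian target. The first lemma bounds its cost. When $p>1$, small relative errors in the density are cheap to correct.

**Lemma 4.** *Let $\Phi(t)=\min(|t|,|t|^{\bar p})$. If $g\in L^2(\mathcal N)$ is non-negative and $\bar g=\mathcal Ng$, then*
$$
\mathcal T_p(g\mathcal N,\bar g\mathcal N)\le C_p\int\Phi(g(z)-1)\big(d^{p/2}+\|z\|^p\big)\,d\mathcal N(z).
$$

Averaging this cost over the sample leads to the functional
$$
I(P)=\int\Big(\int\phi(y-x)^\alpha\,dP(x)\Big)^{b-\lambda}\mu(y)^{1-b}\,dy.
$$

**Lemma 5.** *Every $P$ supported in $\{\|x\|^2\le d\gamma\}$ satisfies $I(P)\le2e^{d\kappa(\gamma)}$.*

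For $b>1$ the density $\mu$ appears with a negative power, and it may be very small on parts of the ball. We control these parts through the positive definiteness of the Mehler kernel.

### 3.2 Slow Modes and the Bound on a Ball

The resampling chain can mix exponentially slowly, for instance when $P$ has well-separated clusters. However, few modes survive $O(d)$ steps.

**Lemma 6.** *Let $M=(1+\gamma)^{d/2}$. There are a universal constant $C$ and a positive integer $k\le Cd$, depending only on $d$, such that*
$$
\|A\|_{\rm HS}^2\le e^{5d}M,\qquad \|(A^*A)^k\|_{\rm HS}^2\le CM,
$$
*where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.*

Since $M^\lambda\le e^{d\kappa(\gamma)}$, the error left after $k$ steps can be removed by a cruder transport. The whole argument uses only two properties of the empirical measure.

**Definition 1.** For real $n>0$, a random finite non-negative measure $\hat P$ is an *$n$-estimate* of $P$ if $\mathbb E\hat P=P$ and $\operatorname{Var}(\hat Pf)\le Pf^2/n$ for all $f\in L^2(P)$.

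**Theorem 7.** *Let $d>p/\lambda$, and let $P$ be supported in $\{\|x\|^2\le d\gamma\}$. If $\hat P$ is an $n$-estimate of $P$ with total mass $\hat w$, then*
$$
\mathbb E\,\mathcal T_p^{(1)}(\hat P,\hat wP)\le C_{p,\lambda}\,d^{\,1+3p/2}\,n^{-\lambda}e^{d\kappa(\gamma)}.
$$

## 4 Convergence Rate

### 4.1 Finite Moment Condition

Theorem 1 follows by applying Theorem 7 to shells whose radii grow by the factor $e^{1/d}$. By Lemma 3, the constant grows by at most $e^\lambda$ from one shell to the next. The moment condition compensates for this when $\delta>0$.

The next result shows that neither the moment threshold nor the power of $m/\sigma$ can be lowered.

**Theorem 8.** *Fix $d,p,s,\lambda$. If $(1-\lambda)s<\lambda d$, then $K^*=\infty$ for all $m,\sigma>0$. In all cases, $K^*\ge c_d(m/\sigma)^{\lambda d}$ for large $m/\sigma$, where $c_d>0$.*

**Remark 1.** Suppose that $d\le p/\lambda$ and $p<q<(1-\lambda)s$. The same proof gives
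$$
\mathbb E\,\mathcal T_p^{(\sigma)}(P,P_n)\le C_{p,\lambda,q,s}\,\sigma^pn^{-\lambda}(1+\gamma)^{q/2}.
$$
For $\lambda=1/2$ this needs only $s>2p$. So (1) is strengthened in every dimension.

**Unsmoothed transport.** Fix $s>d>2p$. The triangle inequality gives $\mathcal T_p\le C_{d,p}(\mathcal T_p^{(\sigma)}+\sigma^p)$. With $\lambda=1/2$ and $\sigma=mn^{-1/d}$, Theorem 1 recovers the optimal rate $n^{-p/d}$. The same argument applied to (1) gives only $n^{-p/(d+2p)}$.

### 4.2 High-dimensional Behavior

**Phase transitions in the order.** By Lemma 3, the exponent in (2) is constant for $0<p\le1$, strictly decreasing for $1\le p\le1+\lambda$, and constant for $p\ge1+\lambda$.

**Sample complexity.** Taking $\lambda$ small shows that the worst-case sample complexity has a sharp threshold at the Gaussian channel capacity, for every $p$.

**Theorem 9.** *Fix $p,\gamma,\sigma>0$. Let $d\to\infty$ with $m=\sigma\sqrt{d\gamma}$, $\liminf s/d>0$ and $d^{-1}\log n\to R$. Put $\mathcal E_d=\sup_{P\in\mathcal P_s(m)}\mathbb E\,\mathcal T_p^{(\sigma)}(P,P_n)$.*

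1. *If $R>\frac12\log(1+\gamma)$, then $\mathcal E_d\to0$ exponentially fast in $d$.*
2. *If $R<\frac12\log(1+\gamma)$, then $\liminf\mathcal E_d/m^p>0$.*

### 4.3 Dependent Samples

Let $S_1,\dots,S_n$ have common law $P$ and an arbitrary joint law. Let $r_{ij}$ be the maximal correlation of $S_i$ and $S_j$, with $r_{ii}=1$.

**Theorem 10.** *Theorem 1 holds for these samples with $n$ replaced by $n_{\rm eff}=n^2/\sum_{i,j}r_{ij}$.*

In particular, pairwise independence suffices for Theorem 1. As another example, Zhang, Cheng and Reeves consider $S_i=T(G_i)$, where the $G_i$ are jointly Gaussian with $\operatorname{Cov}(G_i,G_j)=\langle v_i,v_j\rangle I_d$ for unit vectors $v_i$. Here the Hermite expansion gives $r_{ij}\le|\langle v_i,v_j\rangle|$, and no additional moments are needed.

## 5 Numerical Results

Take $\lambda=1/2$. Applying Stirling's formula to Theorem 4 of Zhang, Cheng and Reeves (2021) shows that their constant in (1) has exponential growth rate
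$$
\kappa_0(\gamma)=\tfrac14\log\tfrac e2+\tfrac12\log(1+\sqrt\gamma).
$$
Appendix A.1 shows that $\kappa(\gamma)<\kappa_0(\gamma)$ for all $p$ and $\gamma$.

A bound $e^{d\kappa}/\sqrt n$ becomes small once $n$ exceeds $(e^{2\kappa})^d$. The table gives this base, rounded to two decimals.

| | $\gamma\to0$ | $\gamma=1$ | $\gamma=4$ | $\gamma\to\infty$ |
|---|---|---|---|---|
| Previous bound, $e^{2\kappa_0}$ | 1.17 | 2.33 | 3.50 | $1.17\sqrt\gamma$ |
| Optimal, $p\le1$ | 1 | 1.60 | 2.59 | $1.17\sqrt\gamma$ |
| Optimal, $p\ge3/2$ | 1 | 1.53 | 2.46 | $1.10\sqrt\gamma$ |

## 6 Conclusion and Discussion

We have determined the best constant in the moment bound for GOT up to a polynomial factor in the dimension. The uniform distribution on a sphere is extremal to this precision, for every $p$ and every rate $n^{-\lambda}$ with $\lambda\le1/2$.

We have not optimized the polynomial factor or treated the endpoint $\delta=0$. Also, $K^*$ is a supremum over $n$, so (2) does not say that the bound is attained at every sample size. For $p>1$, finding the worst-case error far beyond the sample size used in Theorem 2 is a separate problem.

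## Appendix A. Upper Bounds on GOT

### A.1 Proof of Lemma 3

**Lower bound.** Take $\rho^2=1+\gamma$ and $u=\rho\sqrt\gamma$. Then $c(u)^2=\gamma/(1+\gamma)$, so
$$
\Lambda(u)=\gamma-\tfrac12\log(1+\gamma),\qquad \Lambda(\alpha u)\ge\alpha\gamma-\tfrac12\log(1+\gamma).
$$
Substitution gives $\Theta(\rho,\gamma)\ge\frac\lambda2\log(1+\gamma)$.

**Monotonicity in $b$.** The function $f(t)=c(u/t)=\sqrt{1+t^2/(4u^2)}-t/(2u)$ is strictly convex. Since $1/\alpha=1-\lambda/b$,
$$
\eta(u)=f(1)+b\,[f(1-\lambda/b)-f(1)].
$$
Thus $\eta(u)$ is strictly decreasing in $b$. The last two terms of $\Theta$ add up to $\int_0^{\rho\sqrt\gamma}\eta$, so $\kappa$ is also strictly decreasing in $b$.

**Upper bounds.** Comparison with $b=1$ gives $\eta(u)\le c(u/(1-\lambda))$, and hence $u(1-\eta^2)\ge(1-\lambda)\eta$. At a maximizer put $v=u\eta=\rho^2-1$. Then $\gamma=u^2/(1+v)$, and
$$
v-\gamma=\frac{u\,[\eta-u(1-\eta^2)]}{1+v}\le\frac{\lambda v}{1+v}.\tag{6}
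$$
It follows that $0\le v\le\gamma/(1-\lambda)$. The maximizers therefore stay in a compact set when $\gamma$ is bounded, and they tend to 1 as $\gamma\to0$. So $\kappa$ is locally Lipschitz on $(0,\infty)$, and $\kappa(0+)=0$.

Wherever $\kappa$ is differentiable, its derivative equals $\partial_\gamma\Theta$ at a maximizer. By (6),
$$
\kappa'(\gamma)=\frac{v-\gamma}{2\gamma}\le\frac{\lambda}{2(1-\lambda+\gamma)}.
$$
Integration gives both upper bounds. ∎

**Comparison with $\kappa_0$.** Let $\lambda=1/2$. By monotonicity it suffices to take $b=1$. At a maximizer, put $c=c(2u)$ and $w=\rho^2(1-c^2)$. Then
$$
\kappa=\tfrac12\log\rho+\tfrac14\log w-\tfrac12(w-1)-\tfrac12(c\rho-\sqrt\gamma)^2\le\tfrac12\log\rho+\tfrac14\log\tfrac e2.
$$
By (6), $\rho^2\le1+\gamma+\gamma/(1+2\gamma)<(1+\sqrt\gamma)^2$. Hence $\kappa<\kappa_0$.

### A.2 Proof of Lemma 4

For $p\le1$, use (3) together with $|g-\bar g|\le|g-1|+\mathcal N|g-1|$ and $\mathbb E\|Z\|^p\le C_pd^{p/2}$.

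For $p>1$, write $g=g_1+g_2$ with $g_1=\min(g,2)$, and transport the two parts separately. Since $g_2\le\Phi(g-1)$, inequality (3) gives the required bound for $\mathcal T_p(g_2\mathcal N,\bar g_2\mathcal N)$.

For the first part, note that $|g_1-1|^p\le\Phi(g-1)$. If $\bar g_1\ge1/2$, then (4) gives
$$
\mathcal T_p(g_1\mathcal N,\bar g_1\mathcal N)\le C_p\,\bar g_1^{\,1-p}\,\mathcal N|g_1-\bar g_1|^p\le C_p\,\mathcal N|g_1-1|^p.
$$
If $\bar g_1<1/2$, then $\mathcal N|g_1-1|^p\ge2^{-p}$, while (3) bounds the cost by $C_pd^{p/2}$. The claim follows in both cases. ∎

### A.3 Proof of Lemma 5

**Step 1: reduction to Mehler kernels.** Let $\rho$ be a maximizer of $\Theta(\cdot,\gamma)$, and let $u=\rho\sqrt\gamma$. For $t\in\{1,\alpha\}$, put
$$
c_t=c(tu),\qquad \zeta_t=t(uc_t-\gamma).
$$
Write $x=\sqrt\gamma\,a$ and $y=\rho z$, so that $\|a\|^2\le d$. Expanding the exponents and using $c_t/(1-c_t^2)=tu$ gives
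$$
\Big(\frac{\phi(y-x)}{\phi(y)}\Big)^t=H_{c_t}(a,z)\,e^{-\zeta_t(d-\|a\|^2)/2}\,e^{E_t(z)},
$$
where
$$
E_t(z)=d\Lambda(tu)-\frac{td\gamma}2+\frac{tuc_t}2\big(\|z\|^2-d\big).
$$

By (5) and $\eta(u)\ge c_\alpha$,
$$
c_\alpha\rho^2\ge c_\alpha+uc_\alpha^2=\alpha u(1-c_\alpha^2)+uc_\alpha^2\ge u.
$$
Thus $uc_\alpha\ge u^2/\rho^2=\gamma$. As $c_\alpha>c_1$, we obtain $\zeta_\alpha\ge\max(0,\zeta_1)$.

Let $\tilde P$ be the law of $X/\sqrt\gamma$, multiplied by the weight $e^{-\zeta_\alpha(d-\|a\|^2)/2}$. Its mass is at most 1. With $G_t(z)=\int H_{c_t}(a,z)\,d\tilde P(a)$, we have
$$
\int\phi(y-x)^\alpha dP(x)=\phi(y)^\alpha e^{E_\alpha(z)}G_\alpha(z),\qquad 
\mu(y)\ge\phi(y)e^{E_1(z)}G_1(z).
$$

Insert these in $I(P)$. The total power of $\phi(y)$ is $\alpha(b-\lambda)+1-b=1$, and
$$
\phi(y)\,dy=\rho^de^{-(\rho^2-1)\|z\|^2/2}\,d\mathcal N(z).
$$
In $(b-\lambda)E_\alpha-(b-1)E_1$, the coefficient of $\|z\|^2-d$ is $u\eta(u)/2=(\rho^2-1)/2$. So the terms in $\|z\|^2$ cancel, and the remaining constant is $d\Theta(\rho,\gamma)$. Therefore
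$$
I(P)\le e^{d\kappa(\gamma)}\int G_\alpha^{\,b-\lambda}G_1^{\,1-b}\,d\mathcal N.\tag{7}
$$

**Step 2: a weak-type inequality.** With $r=c_1/c_\alpha$, the semigroup property gives $G_1=U_rG_\alpha$. For $t>0$, let $f=G_\alpha\mathbf 1\{G_1\le t\}$. Then
$$
t\,\mathcal Nf\ge\int f\,U_rG_\alpha\,d\mathcal N\ge\int f\,U_rf\,d\mathcal N=\|U_{\sqrt r}f\|_2^2\ge(\mathcal Nf)^2.
$$
Hence the measure $\nu=G_\alpha\mathcal N$, whose mass is at most 1, satisfies $\nu(G_1\le t)\le t$.

Put $\theta=(b-1)/(b-\lambda)$, which lies in $[0,1/2]$. Integrating the tail bound gives $\int G_1^{-\theta}d\nu\le1/(1-\theta)\le2$. Since $b-\lambda\le1$, Jensen's inequality bounds the integral in (7) by
$$
\Big(\int G_\alpha G_1^{-\theta}\,d\mathcal N\Big)^{b-\lambda}\le2.\qquad∎
$$

### A.4 Proof of Lemma 6

**Step 1: the norm of $A$.** By the volumetric covering bound, the ball can be partitioned into at most $(1+2\sqrt\gamma)^d\le5^{d/2}M$ Borel sets of diameter at most $2\sqrt d$. Write $P=\sum_iv_iP^i$ for the corresponding decomposition, omitting null cells. Then $\mu\ge v_i(P^i*\phi)$. Applying Jensen's inequality within each cell, as in Goldfeld et al. (2020), gives
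$$
\|A\|_{\rm HS}^2=\iint\frac{\phi(y-x)^2}{\mu(y)}\,dy\,dP(x)
\le\sum_i\iiint\frac{\phi(y-x)^2}{\phi(y-x')}\,dy\,dP^i(x)\,dP^i(x').
$$
The inner integral equals $e^{\|x-x'\|^2}\le e^{4d}$. This proves the first bound. In particular, $A$ is compact, with singular values $\tau_i\in[0,1]$.

**Step 2: a change of measure.** Let $\psi$ be the density of $\mathcal N(0,(1+\gamma)I_d)$. Then
$$
\frac{\phi(z)}{\psi(x+z)}=M\exp\Big(\frac{\|x\|^2+2\langle x,z\rangle-\gamma\|z\|^2}{2(1+\gamma)}\Big).
$$
For $x$ in the ball, this is at most $M$ when $\langle x,z\rangle\le0$ and $\|z\|^2\ge d$. So the set $W=\{(x,y):\phi(y-x)\le M\psi(y)\}$ satisfies
$$
\mathbb P\big((x,x+Z)\in W\big)\ge c_0:=\tfrac12\inf_{d\ge1}\mathbb P(\chi_d^2\ge d).
$$
The central limit theorem shows that $c_0>0$.

**Step 3: counting large singular values.** Set $\epsilon=c_0/10$. Let $f_1,\dots,f_\ell$ be orthonormal eigenfunctions of $AA^*$ for all the eigenvalues $\tau_i^2\ge1-\epsilon$. Put $F=(f_1,\dots,f_\ell)$ and $G=A^*F$. Then
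$$
\mathbb E\|G(X)\|^2\ge(1-\epsilon)\ell,\qquad \mathbb E\|F(Y)-G(X)\|^2\le\epsilon\ell.
$$
Since $A^*$ is a contraction, $\mathbb E\langle G(X),v\rangle^2\le1$ for every unit vector $v\in\mathbb R^\ell$.

Let $D=\{(x,y):\|F(y)-G(x)\|<\|G(x)\|/2\}$. On $D$, the vectors $F(y)$ and $G(x)$ are nonzero and make an angle less than $\pi/6$. Hence $\|G(x)\|^2\le\frac43\langle G(x),F(y)/\|F(y)\|\rangle^2$ on $D$. For every $y$, it follows that
$$
\int\mathbf 1_D(x,y)\|G(x)\|^2\,dP(x)\le\tfrac43.
$$
Using $\phi(y-x)\le M\psi(y)$ on $W$ and integrating in $y$, we get
$$
\mathbb E\big[\|G(X)\|^2\mathbf 1_{D\cap W}(X,Y)\big]\le\tfrac43M.
$$
On the other hand, $\mathbb E[\|G(X)\|^2\mathbf 1_W]\ge c_0(1-\epsilon)\ell$ and $\mathbb E[\|G(X)\|^2\mathbf 1_{D^c}]\le4\epsilon\ell$. The left side is therefore at least $c_0\ell/2$, and $\ell\le3M/c_0$.

Finally, take $k=\lceil5d/\epsilon\rceil$. Then
$$
\|(A^*A)^k\|_{\rm HS}^2=\sum_i\tau_i^{4k}\le\ell+(1-\epsilon)^{2k-1}e^{5d}M\le(3/c_0+1)M.\qquad∎
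$$

### A.5 Proof of Theorem 7

Take $(X,Z)$ independent of $\hat P$. We will repeatedly use $\min(2,\sqrt t)\le2t^\lambda$.

**Step 1: fluctuations of the density.** The density of $\hat P*\mathcal N$ with respect to $\mu$ is $F_0(y)=\int L(x,y)\,d\hat P(x)$. It grows at most exponentially in $\|y\|$, so it belongs to $L^2(\mu)$. For $h\in L^2(\mu)$ we have $\langle F_0-1,h\rangle=(\hat P-P)(A^*h)$. If $B$ is a bounded operator from $L^2(\mu)$ to a separable Hilbert space, summing over an orthonormal basis gives
$$
\mathbb E\|B(F_0-1)\|^2\le\frac1n\|BA\|_{\rm HS}^2.\tag{8}
$$

The map $f\mapsto(\hat P-P)f$ has norm at most 2 from $L^1(P)$ to $L^1$, and at most $n^{-1/2}$ from $L^2(P)$ to $L^2$. By the Riesz–Thorin theorem, its norm from $L^\alpha(P)$ to $L^\alpha$ is at most $2n^{-(1-1/\alpha)}$. Apply this to $f=L(\cdot,y)$, and use $b\le\alpha$ and $b(1-1/\alpha)=\lambda$. With Lemma 5, this gives
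$$
\mathbb E\|F_0-1\|_{L^b(\mu)}^b\le2^bn^{-\lambda}\int\big(PL(\cdot,y)^\alpha\big)^{b-\lambda}d\mu(y)=2^bn^{-\lambda}I(P)\le Cn^{-\lambda}e^{d\kappa(\gamma)}.\tag{9}
$$

**Step 2: the first $k$ steps.** Put $F_j=(AA^*)^jF_0$, and let $\mathcal N^x=\mathcal N(x,I_d)$. Then
$$
F_j\mu=\int F_j\,\mathcal N^x\,dP(x),\qquad F_{j+1}\mu=\int(A^*F_j)(x)\,\mathcal N^x\,dP(x).
$$
Applying Lemma 4 for each $x$ gives
$$
\mathbb E\mathcal T_p(F_j\mu,F_{j+1}\mu)\le C\,\mathbb E\big[\Phi(F_j(Y)-1)(d^{p/2}+\|Z\|^p)\big].
$$

For $r>0$ we have $\mathbb E[\|Z\|^{2p}\mathbf 1_{\|Z\|>r}]\le C_pe^{-r^2/8}\,\mathbb Ee^{\|Z\|^2/4}=C_p2^{d/2}e^{-r^2/8}$. Choose $r$ with $\sqrt d\le r\le C\sqrt d$ so that this is at most $e^{-10d}$.

Let $\Delta_j(y)=\mathbb E|F_j(y)-1|$. On $\{\|Z\|\le r\}$ use $\Phi(t)\le|t|^b$, which holds because $1\le b\le\bar p$. On the complement use $\Phi(t)\le|t|$ and the Cauchy–Schwarz inequality. The result is
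$$
\mathbb E\mathcal T_p(F_j\mu,F_{j+1}\mu)\le Cd^{p/2}\,\mathbb E\|F_j-1\|_{L^b(\mu)}^b+Ce^{-5d}\|\Delta_j\|_{L^2(\mu)}.
$$
The first term is controlled by (9), since $AA^*$ is a contraction. For the second, $F_j\ge0$ and $\mathbb EF_j=1$ give $\Delta_j\le2$. By (8) and Lemma 6,
$$
\|\Delta_j\|_{L^2(\mu)}\le\min\big(2,\sqrt{e^{5d}M/n}\big)\le2e^{5d}(M/n)^\lambda.
$$
Lemma 3 gives $M^\lambda\le e^{d\kappa(\gamma)}$. The triangle inequality now yields
$$
\mathbb E\mathcal T_p(F_0\mu,F_k\mu)\le Ck^{\bar p}d^{p/2}n^{-\lambda}e^{d\kappa(\gamma)}.\tag{10}
$$

**Step 3: larger scales.** Put $g_0=A^*F_{k-1}$, so that $F_k\mu=(g_0P)*\mathcal N$. It remains to bound $\mathbb E\mathcal T_p(g_0P,\hat wP)$.

Let $J$ be the least non-negative integer with $4^J\ge\gamma$. For $0\le j\le J$, let $Q_j$ be the operator $(A^*A)^k$ formed with noise $2^jZ$ in place of $Z$. By scaling and Lemma 6,
$$
\|Q_j\|_{\rm HS}^2\le CM_j,\qquad M_j=(1+4^{-j}\gamma)^{d/2}.
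$$
Let $Q_{J+1}$ map $g$ to the constant $Pg$. Define $g_j=Q_jg_{j-1}$ for $1\le j\le J+1$, so that $g_{J+1}=\hat w$.

For $j\le J$ we have $g_j-1=B_j(F_0-1)$, where $B_j=Q_j\cdots Q_1A^*(AA^*)^{k-1}$. Since $B_jA=Q_j\cdots Q_0$, inequality (8) gives $\mathbb E\|g_j-1\|_{L^2(P)}^2\le CM_j/n$. As in Step 2, the function $\Delta_j'(x)=\mathbb E|g_j(x)-1|$ is at most 2. Therefore
$$
\|\Delta_j'\|_{L^2(P)}\le C(M_j/n)^\lambda.\tag{11}
$$

Let $\pi$ be the joint law of two consecutive states of the stationary chain with transition operator $Q_{j+1}$. It is symmetric, and $g_j(x)\,d\pi(x,x')$ couples $g_jP$ with $g_{j+1}P$. The part $\min(g_j(x),g_j(x'))\,d\pi$ has equal marginals, so this mass can be left in place. Thus
$$
\mathcal T_p(g_jP,g_{j+1}P)\le\int\big(g_j(x)-g_j(x')\big)_+\|x-x'\|^p\,d\pi.
$$

If $j<J$, then $x-x'$ is a sum of $2k$ increments, each distributed as $2^{j+1}Z$. If $j=J$, then $\|x-x'\|\le2^{J+1}\sqrt d$. In both cases, Minkowski's inequality in $L^{\max(2p,1)}$ gives
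$$
\Big(\int\|x-x'\|^{2p}d\pi\Big)^{1/2}\le C(k2^j\sqrt d)^p.
$$
Moreover, $\mathbb E(g_j(x)-g_j(x'))_+\le\Delta'_j(x)+\Delta'_j(x')$. By (11) and the Cauchy–Schwarz inequality,
$$
\mathbb E\mathcal T_p(g_jP,g_{j+1}P)\le Cd^{3p/2}\,2^{jp}(M_j/n)^\lambda.\tag{12}
$$

**Step 4: summation.** Let $q=\lambda(\lfloor p/\lambda\rfloor+1)$, so that $p<q\le\lambda d$. For $j\le J$ we have $4^j\le\max(1,4\gamma)$, and hence
$$
\frac{1+4^{-j}\gamma}{1+\gamma}\le\min(1,5\cdot4^{-j}).
$$
It follows that $2^{jp}M_j^\lambda\le5^{q/2}2^{-j(q-p)}M^\lambda$. The $\bar p$-th roots of the bounds in (12) are therefore dominated by a geometric series, and
$$
\mathbb E\mathcal T_p(g_0P,\hat wP)\le Cd^{3p/2}(M/n)^\lambda.
$$
Convolution does not increase this cost. Combining it with (10), $k\le Cd$ and $\bar p\le1+p$ proves the theorem. ∎

## Appendix B. Convergence Rate

### B.1 Proof of Theorems 1 and 10

We have $\operatorname{Var}(P_nf)\le n^{-2}\sum_{i,j}r_{ij}\operatorname{Var}_P(f)$, so $P_n$ is an $n_{\rm eff}$-estimate of $P$. It suffices to prove the bound for every $n$-estimate $\hat P$ that is a probability measure.

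Let $B_0=\{\|x\|\le m\}$ and $B_j=\{me^{(j-1)/d}<\|x\|\le me^{j/d}\}$ for $j\ge1$. Put
$$
w_j=P(B_j),\qquad \hat w_j=\hat P(B_j),\qquad P^j=P(\cdot\mid B_j),\qquad \gamma_j=\gamma e^{2j/d}.
$$
We omit shells with $w_j=0$. Define $\tilde P=\sum_j\hat w_jP^j$ and
$$
\Sigma=\sum_jw_j^{1-\lambda}e^{d\kappa(\gamma_j)}.
$$

The measure $\hat P|_{B_j}/w_j$ is an $(nw_j)$-estimate of $P^j$. Subadditivity and Theorem 7 give
$$
\mathbb E\mathcal T_p^{(1)}(\hat P,\tilde P)\le Cd^{1+3p/2}n^{-\lambda}\Sigma.
$$

Next, $\mathbb E|\hat w_j-w_j|\le\min(2w_j,\sqrt{w_j/n})\le2w_j^{1-\lambda}n^{-\lambda}$. Since $p<\lambda d$, Lemma 3 gives $\gamma_j^{p/2}\le e^{d\kappa(\gamma_j)}$. By (3),
$$
\mathbb E\mathcal T_p^{(1)}(\tilde P,P)\le C\sum_j(d\gamma_j)^{p/2}\,\mathbb E|\hat w_j-w_j|\le Cd^{p/2}n^{-\lambda}\Sigma.
$$

For $j\ge1$, Markov's inequality gives $w_j\le e^{-s(j-1)/d}$, and Lemma 3 gives $e^{d\kappa(\gamma_j)}\le e^{\lambda j}e^{d\kappa(\gamma)}$. Consequently,
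$$
\Sigma\le e^{d\kappa(\gamma)}\Big(1+e^\lambda\sum_{i\ge0}e^{-\delta i/d}\Big)\le C\Big(1+\frac d\delta\Big)e^{d\kappa(\gamma)}.
$$
The triangle inequality completes the proof. ∎

**Proof of Remark 1.** Steps 1–3 of Appendix A.5 do not use $d>p/\lambda$. With $q$ as in the remark, we have $\lambda d<q$. So
$$
M_j^\lambda\le5^{q/2}2^{-jq}(1+\gamma)^{q/2},\qquad e^{d\kappa(\gamma)}\le2^{q/2}(1+\gamma)^{q/2}.
$$
Theorem 7 therefore holds with $(1+\gamma)^{q/2}$ in place of $e^{d\kappa(\gamma)}$, and with a constant that also depends on $q$. Make the same replacement in $\Sigma$. The series converges because $(1+\gamma_j)^{q/2}\le e^{jq/d}(1+\gamma)^{q/2}$ and $q<(1-\lambda)s$. ∎

### B.2 Proof of Theorem 2

In this proof, constants may depend on $(p,\lambda,\gamma)$, and $d$ is large. Write $x_d\doteq y_d$ if $d^{-C}\le x_d/y_d\le d^C$. Put $\mu=P*\mathcal N$ and $\mu_n=P_n*\mathcal N$.

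Let $\rho$ maximize $\Theta(\cdot,\gamma)$, and set
$$
u=\rho\sqrt\gamma,\qquad c=c(\alpha u),\qquad h=\log\rho-\frac{\rho^2+\gamma-1}2,\qquad \beta=cu-\Lambda(u).
$$
Since $c>c(u)$, we have $cu+\frac12\log(1-c^2)<\Lambda(u)<cu$. That is,
$$
0<\beta<-\tfrac12\log(1-c^2).\tag{13}
$$

**Step 1: a region attached to each sample.** For $x$ on the sphere and $j=1,2$, let
$$
D_j(x)=\Big\{y:\ \big|\|y\|-\rho\sqrt d\big|\le\frac j{\sqrt d},\quad \Big|\frac{\langle x,y\rangle}{\|x\|\|y\|}-c\Big|\le\frac jd\Big\}.
$$
Let $\xi$ be one coordinate of a uniform point on the unit sphere. Its density is $(1-t^2)^{(d-3)/2}$ times a constant of order $\sqrt d$. Hence
$$
\omega:=\mathbb P(|\xi-c|\le2/d)\doteq\mathbb P(|\xi-c|\le1/d)\doteq(1-c^2)^{d/2}.
$$
The chi density and Stirling's formula then give $\mathcal N(D_j(x))\doteq\omega\,\rho^de^{-d(\rho^2-1)/2}$.

We have $\phi(y-x)=\phi(y)e^{\langle x,y\rangle-d\gamma/2}$, and $\langle x,y\rangle=dcu+O(1)$ on $D_2(x)$. Therefore
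$$
a:=\mathbb P(x+Z\in D_1(x))\doteq\mathbb P(x+Z\in D_2(x))\doteq\omega\,e^{d(h+cu)}.\tag{14}
$$
The density of $\xi$ also gives $\mathbb Ee^{du\xi}\le C\sqrt d\,e^{d\Lambda(u)}$. So $\mu(y)\le d^C\phi(y)e^{d\Lambda(u)-d\gamma/2}$ on $D_2(x)$, and
$$
a_0:=\mu(D_2(x))\le d^Ca\,e^{-d\beta}=o(a).\tag{15}
$$
By rotation invariance, $a$ and $a_0$ do not depend on $x$.

**Step 2: a test function.** Define
$$
\chi_x(y)=\min\{1,\ d\cdot\operatorname{dist}(y,D_2(x)^c)\}.
$$
This function is $d$-Lipschitz and vanishes outside $D_2(x)$. It equals 1 on $D_1(x)$, because there a displacement of length $1/d$ changes both the norm and the cosine by at most $1/d$.

Fix $1\le n\le1/\omega$, and put
$$
f=\sum_{i=1}^n\chi_{S_i},\qquad V(y)=\#\{i:y\in D_2(S_i)\}.
$$
In $\mathbb E\mu_nf=n^{-1}\sum_{i,j}\mathbb E\chi_{S_i}(S_j+Z)$, each expectation with $i\ne j$ equals $\mathbb E\mu\chi_{S_1}$. Hence
$$
\mathbb E[\mu_nf-\mu f]=\mathbb E\chi_{S_1}(S_1+Z)-\mathbb E\mu\chi_{S_1}\ge a-a_0.\tag{16}
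$$

Given $(S_1,Z)$, the number of $i\ge2$ with $S_1+Z\in D_2(S_i)$ is binomial with mean at most $n\omega\le1$. It is at least $j$ with probability at most $1/j!$. Together with (14) and (15), this gives
$$
\mathbb E\mu_nV\le d^Ca\,(1+ne^{-d\beta}),\qquad 
\mathbb E\mu_n(V\mathbf 1_{V>d})\le\sum_{j\ge d}\frac{j+1}{j!}=o(a).\tag{17}
$$
The last step uses $a\ge e^{-Cd}$.

**Step 3: comparison with the transport cost.** For all $y,y'$,
$$
f(y')-f(y)\le V(y')\min(1,d\|y-y'\|).
$$
Integrate against an optimal coupling of $\mu$ and $\mu_n$, and split according to whether $V(y')>d$. Hölder's inequality and $\min(1,t)^{\bar p}\le t^p$ give
$$
\mu_nf-\mu f\le\mu_n(V\mathbf 1_{V>d})+d\,\big(d^p\,\mathcal T_p(\mu,\mu_n)\big)^{1/\bar p}(\mu_nV)^{1-1/\bar p}.
$$
Take expectations and apply Hölder's inequality again. By (15)–(17),
$$
\mathbb E\mathcal T_p(\mu,\mu_n)\ge d^{-C}a\,(1+ne^{-d\beta})^{1-\bar p}.\tag{18}
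$$

**Step 4: the sample size.** By (13), $1\le e^{d\beta}\le1/\omega$ for large $d$. If $\bar p\le1+\lambda$, then $b=\bar p$, and we choose $n=\lfloor1/\omega\rfloor$. Otherwise $b=1+\lambda$, and we choose $n=\lfloor e^{d\beta}\rfloor$. In both cases, (18) gives
$$
n^\lambda\,\mathbb E\mathcal T_p(\mu,\mu_n)\ge d^{-C}a\,\omega^{b-1-\lambda}e^{d(b-1)\beta}.
$$
By (14), the right side is, up to a power of $d$,
$$
\exp\Big(d\Big[h+bcu+\frac{b-\lambda}2\log(1-c^2)-(b-1)\Lambda(u)\Big]\Big).
$$
Since $c=c(\alpha u)$, the second and third terms in the bracket add up to $(b-\lambda)\Lambda(\alpha u)$. The bracket is thus $\Theta(\rho,\gamma)=\kappa(\gamma)$. ∎

### B.3 Proof of Theorem 8

Let $t\to\infty$, either with $m$ fixed or with $m=t$. Put $w=(m/t)^s$. Let $P$ have mass $1-w$ at the origin and mass $w$ spread uniformly over $\{t/2\le\|x\|\le t\}$. Then $P\in\mathcal P_s(m)$. As before, write $\mu=P*\mathcal N$ and $\mu_n=P_n*\mathcal N$.

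Let $D$ and $D'$ be the unions of the balls of radius $2\sqrt d$ and $2\sqrt d+1$, respectively, around the nonzero samples. Chebyshev's inequality gives $\mathbb E\mu_n(D)\ge3w/4$.

For large $t$, the set $D'$ lies in $\{\|y\|\ge t/4\}$, which has $\mu$-measure at most $2w$. Each fixed point belongs to $D'$ with probability at most $C_dnwt^{-d}$. Choosing $n=\lfloor t^d/(8C_dw)\rfloor$ gives $\mathbb E\mu(D')\le w/4$.

Every coupling moves mass at least $\mu_n(D)-\mu(D')$ through a distance at least 1. Thus $\mathbb E\mathcal T_p(\mu,\mu_n)\ge w/2$, and
$$
K^*\ge n^\lambda w/2\ge c_d\,t^{\lambda d}(m/t)^{(1-\lambda)s}.
$$
Fixing $m$ proves the first claim, and taking $m=t$ proves the second. ∎

### B.4 Proof of Theorem 9

For part 1, choose a fixed $\lambda>0$ so small that $\delta\ge1$ for large $d$ and $\frac12\log(1+\gamma/(1-\lambda))<R$. Lemma 3 gives $\kappa(\gamma)<\lambda R$, and Theorem 1 applies.

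For part 2, let $P$ be uniform on the sphere of radius $m$. Choose $0<c<\sqrt{\gamma/(1+\gamma)}$ with $R<-\frac12\log(1-c^2)$. Then choose $t_1,t_2$ with $c\sqrt{1+\gamma}<t_1<t_2<\sqrt\gamma$.

The function $f(y)=\max_i\langle S_i,y\rangle/m$ is 1-Lipschitz. With $\xi$ as in Appendix B.2, a union bound and the law of large numbers give
$$
\mathbb E\mu(f>t_1\sqrt d)\le n\,\mathbb P(\xi\ge c)+\mathbb P(c\|X+Z\|>t_1\sqrt d)\to0.
$$
Since $f(S_i+Z)\ge\sqrt{d\gamma}+\langle S_i,Z\rangle/m$, we also have $\mu_n(f<t_2\sqrt d)\to0$, uniformly over the sample. Therefore
$$
\mathbb E\mathcal T_p(\mu,\mu_n)\ge(1-o(1))(t_2-t_1)^pd^{p/2}.\qquad∎
$$
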